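# Reading the Prejudice off the Weights: A Pathwise Equivalence between Mean Field and Initial Guessing Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field (MF) theory describes an untrained network by averaging over its weights, while the theory of initial guessing bias (IGB) fixes the weights and averages over the data. Bassi et al. matched the variances of these two descriptions, for Gaussian data and with the width sent to infinity before the depth. We prove that, for sigmoidal and for RMS-normalized perceptrons, the correspondence holds for individual draws of the weights, at finite width $N$ and depth $L$. One data-free pass through a smoothed copy of the network gives the centre of each output and the fraction of inputs assigned to each class. Finite width contributes a relative squared error of order at most $L/N$ in the ordered phase and at the edge of chaos, and $1/N$ in the chaotic phase. Both rates are attained. Outside the ordered phase, the description becomes exact with depth for every data distribution without atoms.

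## 1 Introduction

Whether a deep network can be trained depends strongly on its initialization. MF theory explains this through an ordered phase with vanishing gradients, a chaotic phase with exploding gradients, and the *edge of chaos* (EOC) between them (Poole et al., 2016; Schoenholz et al., 2017; Hayou et al., 2019). Finite-width corrections to the law of the output over the weights have been studied extensively (Favaro et al., 2023; Celli, 2026), and at criticality they are organized by the ratio $L/N$ (Roberts et al., 2021; Hanin, 2022; Li & Nica, 2024).

IGB concerns a single network and the law of its output over the data. For Gaussian inputs, fixed depth and infinite width, Francazi et al. (2024) found this law to be Gaussian around a random centre, so that some classes are favoured before training. The main theorem of Bassi et al. (2025) identifies the variance of the centres with the MF covariance, and the total variance with the MF variance. It does not say where the centres of a given network lie, and it gives no error bound. The second point matters because, at the EOC and in the ordered phase, the spread of the data tends to zero with depth. A useful error bound must be small compared with this spread.

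Two recent works come closest to these questions. Wu et al. (2026) compute the mean output of a given random network by propagating cumulants. Their guarantees are for fixed depth, Gaussian inputs and polynomial activations, and they conjecture a variance-normalized squared error $O((L/N)^K)$ at order $K$. Di Lillo et al. (2026) study functionals of the output at large depth, for infinite width and the uniform measure on a sphere. They show that the recentred output decorrelates in the critical and chaotic regimes, but not in the ordered one.

**Main Contributions**

- We strengthen the MF/IGB equivalence from an identity between variances to a **description of the whole output distribution of a given network**, with non-asymptotic relative errors (Thm. 3.2). For the mean, we obtain the $K=1$ rate conjectured by Wu et al., for our variant of their estimator and our architectures.
- We prove **matching lower bounds** in depth and width (Thm. 3.3).
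- We show that at the EOC and in the chaotic phase **the prejudice does not depend on the data** (Thm. 4.1).
- For unnormalized ReLU networks we show that **the variance identity fails at large depth**, while the formula for the class fractions remains valid (Prop. 5.1).

**Practical Consequences of Our Theory** The favoured class can be found without data. It can also be removed without data, by a shift of the output bias that changes no Jacobian of the network (Cor. 4.2).

## 2 Background

### 2.1 Setup

Inputs $\xi\in\mathbb R^d$ are drawn from a distribution $\nu$. Layers $1,\dots,L-1$ have width $N$, and layer $L$ has $n\ge2$ nodes, one per class. All parameters are independent centred Gaussians, with variance $\sigma_w^2/\text{fan-in}>0$ for weights and $\sigma_b^2$ for biases. The pre-activations are
$$Y^{(1)}=W^{(1)}\xi+b^{(1)},\qquad Y^{(l+1)}=W^{(l+1)}\phi(Y^{(l)})+b^{(l+1)} .$$
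The letter $Z$ denotes a standard Gaussian variable or vector. We treat two families.

- **Sigmoidal networks.** Here $\sigma_b>0$. The function $\phi$ is odd, bounded, non-constant and $C^2$, with $\phi''$ bounded and with $\phi'$ non-negative and non-increasing on $[0,\infty)$. Tanh is an example.
- **Normalized networks.** Each nonzero vector $\phi(Y^{(l)})$ is rescaled to have mean square $1$ before entering the next layer, and inputs satisfy $|\xi|^2=d$. The function $\phi$ is any non-constant Lipschitz function, and either $\sigma_b>0$ or $\mathbb E\phi(\sigma_wZ)\neq0$. The scale of $\phi$ is irrelevant, and we fix it by $\mathbb E\phi\big(\sqrt{\sigma_w^2+\sigma_b^2}\,Z\big)^2=1$.

By homogeneity, an ordinary ReLU network without biases makes the same predictions as its normalized version. Positive constants $C,c,c_0,\delta_0$ depend only on $\phi,\sigma_w,\sigma_b,n$ unless stated otherwise.

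### 2.2 Order/chaos phase transition

Let $q_l$ be the MF variance, $p_l$ the MF covariance of two orthogonal inputs, and $s_l=q_l-p_l$. Thus $q_1=\sigma_w^2+\sigma_b^2$ and $p_1=\sigma_b^2$. In both families,
$$q_{l+1}=\sigma_b^2+\sigma_w^2\,\mathbb E\phi(\sqrt{q_l}Z)^2,\qquad p_{l+1}=\sigma_b^2+\sigma_w^2\alpha_l,$$
where
$$\phi_l(y)=\mathbb E\phi(y+\sqrt{s_l}Z),\qquad \alpha_l=\mathbb E\phi_l(\sqrt{p_l}Z)^2 .$$
The correlation coefficient is $c^{(l)}=p_l/q_l$. The sequence $q_l$ has a limit $q_*$: it is constant for normalized networks, and Lemma A.1 covers sigmoidal ones. Put $\chi(v)=\sigma_w^2\mathbb E\phi'(\sqrt vZ)^2$ and $\chi_1=\chi(q_*)$. The ordered phase, the EOC and the chaotic phase correspond to $\chi_1<1$, $\chi_1=1$ and $\chi_1>1$.

### 2.3 Initial guessing bias

Brackets $\langle\cdot\rangle$ average over the data, and an overbar averages over the parameters. The IGB quantities of the output layer are
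$$\mu_i=\langle Y_i^{(L)}\rangle,\qquad \sigma_\mu^2=\overline{\mu_i^2},\qquad \sigma_y^2=\overline{\operatorname{Var}_\nu Y_i^{(L)}},\qquad \gamma=\sigma_\mu^2/\sigma_y^2 .$$
The class fraction $G_j$ is the $\nu$-probability that $Y^{(L)}_j$ exceeds all other outputs. *Deep prejudice* means that $\gamma$ diverges with depth. In this notation, the theorem of Bassi et al. states that at infinite width
$$q_L=\sigma_\mu^2+\sigma_y^2,\qquad p_L=\sigma_\mu^2,\qquad c^{(L)}=\frac{\gamma}{1+\gamma}.\tag{1}$$

## 3 Connecting the two theories for a single network

**Definition 3.1 (Centre network).** Set
$$m^{(1)}=b^{(1)},\qquad m^{(l+1)}=W^{(l+1)}\phi_l(m^{(l)})+b^{(l+1)},$$
using the parameters of the original network. In the normalized case, $\phi_l(m^{(l)})$ is first rescaled to have mean square $\alpha_l$.

This is a form of Gaussian moment propagation (Frey & Hinton, 1999; Wu et al., 2026), in which the variances are supplied by MF theory.

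We call $\nu$ *standardized* if $\langle\xi\rangle=0$ and $\langle|\xi|^2\rangle=d$, and we then set
$$\epsilon=\operatorname{Var}_\nu(|\xi|^2/d)+\operatorname{tr}\big(\operatorname{Cov}_\nu(\xi)^2\big)/d^2 .$$
Standard Gaussian data have $\epsilon=3/d$. A pair $(L,N)$ is *admissible*, with *effective depth* $\tau$, in the following cases, where $c_0$ is a sufficiently small constant:
$$\chi_1\le1:\quad 2\le L\le c_0N,\ \ \tau=L;\qquad\qquad \chi_1>1:\quad 2\le L\le e^{c_0N},\ \ \tau=1 .$$

**Theorem 3.2 (Pathwise equivalence between MF and IGB).** Consider a sigmoidal or normalized network, a standardized $\nu$, and an admissible pair $(L,N)$. Put $\delta=\epsilon+\tau/N$, $m=m^{(L)}$ and $U=(Y^{(L)}-m)/\sqrt{s_L}$.

(a) For every measurable $h:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with $|h(m,u)|\le1+|u|^2$,
$$\overline{\big(\langle h(m,U)\rangle-\mathbb E_Zh(m,Z)\big)^2}\le C\delta .$$
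In particular, $\overline{(\mu_i-m_i)^2}\le Cs_L\delta$.

(b) The law of $m$ is within total variation distance $C\delta$ of $\mathcal N(0,p_LI_n)$, and
$$|\sigma_\mu^2/p_L-1|+|\sigma_y^2/s_L-1|\le C\delta .$$

(c) Let $\widehat G_j$ be the probability, over $Z$, that coordinate $j$ of $m+\sqrt{s_L}Z$ is the largest. Then
$$\overline{(G_j-\widehat G_j)^2}\le C\sqrt{s_L}\,\delta .$$

The proof is in App. E. For small $\delta$, part (b) gives
$$\gamma=\frac{c^{(L)}}{1-c^{(L)}}\,\big(1+O(\delta)\big).$$
Hence (1) holds with relative error $O(\delta)$, even when $\gamma$ is exponentially large in $L$. Parts (a) and (c) describe the network that was actually drawn. The factor $\sqrt{s_L}$ keeps (c) informative under deep prejudice. Indeed, for $n=2$ and $m\sim\mathcal N(0,p_LI_2)$, the mean of $\widehat G_1(1-\widehat G_1)$ is $\arccos(c^{(L)})/2\pi$, which has the same order.

**Theorem 3.3 (Sharpness).** In the setting of Thm. 3.2, let the network be sigmoidal, or normalized with ReLU activation and $\sigma_b=0$. If $\delta\le\delta_0$, then
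$$c\,\frac{\tau}{N}\ \le\ \frac1{s_L^2}\,\overline{\big(\operatorname{Var}_\nu Y_1^{(L)}-\operatorname{Var}_\nu Y_2^{(L)}\big)^2}\ \le\ C\delta .$$
For sigmoidal networks in the ordered phase with standard Gaussian data, the lower bound improves to $c\delta$.

The middle quantity does not involve $m$. The lower bound therefore limits any description that gives all nodes a common variance, however the centres are chosen. In particular, for these networks with $\chi_1\le1$ and $\epsilon\to0$, the error vanishes uniformly over the layers up to $L$ if and only if $L/N\to0$.

## 4 Prejudice under the best trainability conditions

The number $\epsilon$ is small only when the data are spread over many directions. Outside the ordered phase, depth makes this requirement unnecessary.

**Theorem 4.1 (Independence of the data).** Consider a sigmoidal or normalized network with $\chi_1\ge1$. Fix $d$ and any distribution $\nu$ without atoms, supported on $|\xi|^2=d$ in the normalized case. No standardization or moment condition is required. Along admissible pairs with $L\to\infty$ and $\tau/N\to0$, all conclusions of Thm. 3.2 hold with $\delta$ replaced by a quantity tending to zero.

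Since $m$ does not depend on $\nu$, any two such distributions produce asymptotically the same output law in the same network, down to the scale $\sqrt{s_L}$. The last claim of Thm. 3.3, with $d$ large and fixed, shows that this fails in the ordered phase. The dichotomy parallels the one that Di Lillo et al. (2026) found at infinite width.

**Corollary 4.2 (Data-free neutrality).** Replace $b^{(L)}$ by $b^{(L)}-m^{(L)}$. The new class fractions satisfy $\overline{(G_j-1/n)^2}\le C\delta$ in the setting of Thm. 3.2, and $\overline{(G_j-1/n)^2}\to0$ in that of Thm. 4.1.

*Proof.* The new output is $\sqrt{s_L}\,U$. Apply part (a) to the indicator that $u_j$ is the largest coordinate. ∎

Bassi et al. conclude that initializing at the EOC entails deep prejudice. The corollary shows that, for the predictions, this depends on drawing the output bias independently of the other parameters.

## 5 Detailed phase diagram

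**Bounded activation functions** For sigmoidal networks our results are summarized as follows.

| Phase | Sharp finite-width error | Depths covered | Effect of the data at large depth |
|---|---|---|---|
| Ordered | $L/N$ | $L\le c_0N$ | persists |
| EOC | $L/N$ | $L\le c_0N$ | disappears |
| Chaotic | $1/N$ | $L\le e^{c_0N}$ | disappears |

**Unbounded activation functions** For ReLU with $\sigma_b=0$ one has $1-c^{(L)}\sim9\pi^2/(2L^2)$ (Hayou et al., 2019), so (1) predicts that $\gamma$ grows like $L^2$.

**Proposition 5.1.** An unnormalized ReLU network with $\sigma_b=0$ and standard Gaussian data has $\gamma\le2d$ at every width and depth.

The prediction therefore fails for $L\gg\sqrt d$, and normalization cannot be dropped from Thm. 3.2(b). The class fractions, however, are those of the normalized network, for which $\epsilon=1/d$. Thus for $2\le L\le c_0N$,
$$\overline{(G_j-\widehat G_j)^2}\le C\Big(\frac1{Ld}+\frac1N\Big).$$
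When $\sqrt d\ll L\ll N$, the predictions are governed by the MF ratio $p_L/s_L$, which is then much larger than $\gamma$.

## 6 Conclusions and outlook

MF theory determines the output distribution of an individual untrained network, with optimal dependence of the error on depth and width. Bassi et al. state (1) for a generic architecture, taking the Gaussian form of the pre-activations as given. We prove that form, for two families of perceptrons. Convolutions, attention and unnormalized ReLU networks with biases are not covered, and we make no claim about the training dynamics.

## References

- A. Bassi, M. Baity-Jesi, A. Lucchi, C. Albert, E. Francazi. When bias meets trainability: connecting theories of initialization. arXiv:2505.12096, 2025.
- L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.
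- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
- P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.
- S. Di Lillo, L. Maini, D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738, 2026.
- S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092, 2023.
- E. Francazi, A. Lucchi, M. Baity-Jesi. Initial guessing bias: how untrained networks favor some classes. ICML, 2024.
- B. Frey, G. Hinton. Variational learning in nonlinear Gaussian belief networks. Neural Comput., 1999.
- B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058, 2022.
- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
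- M. B. Li, M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. TMLR, 2024.
- T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- G. Reeves. Conditional central limit theorems for Gaussian projections. ISIT, 2017.
- D. Roberts, S. Yaida, B. Hanin. The principles of deep learning theory. arXiv:2106.10165, 2021.
- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.
- T. Wee, S. Tatikonda. Random projections beyond zero overlap. arXiv:2312.01248, 2023.
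- W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton, P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

# Supplementary Materials

We use three known devices:

- Squared data averages are written with independent copies of the input, as in conditional central limit theorems (Diaconis & Freedman, 1984; Reeves, 2017; Wee & Tatikonda, 2023).
- The MF covariance map is treated as a generating function (Daniely et al., 2016; Liang & Tran-Bach, 2022).
- Errors are telescoped along the limiting flow (Talay & Tubaro, 1990).

Our main step is to include the centre network among the copies. We then find coordinates in which the joint flow is stable on a complex ball whose radius does not depend on depth.

Below, $\mathbb E$ and $\mathbb P$ refer to the parameters and to auxiliary Gaussians, with the inputs fixed. Within one layer we drop the index $l$, and a prime on a layer quantity refers to layer $l+1$.

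## A Mean-field estimates

Let $a_j(v)$ be the coefficients of $z\mapsto\phi(\sqrt vz)$ in the orthonormal Hermite basis. Then $\sigma_w^2\sum_jja_j^2=v\chi(v)$. In the sigmoidal case also $\sum_jj(j-1)a_j^2=v^2\mathbb E\phi''(\sqrt vZ)^2$. For standard Gaussians $Z,Z'$ with correlation $1-t$, where $t\in[0,2]$, Mehler's formula gives
$$S(v,t):=\frac{\sigma_w^2}2\,\mathbb E\big(\phi(\sqrt vZ)-\phi(\sqrt vZ')\big)^2=\sigma_w^2\sum_{j\ge1}a_j(v)^2\big(1-(1-t)^j\big).$$
In particular $s_{l+1}=S(q_l,s_l/q_l)$. Define
$$R_l(\rho)=1-\frac{S\big(q_l,(1-\rho)s_l/q_l\big)}{s_{l+1}},\qquad r_l=R_l'(0).$$
Let $V(v)=\sigma_b^2+\sigma_w^2\mathbb E\phi(\sqrt vZ)^2$, and let $P_l$ be the same map with $\phi_l$ in place of $\phi$.

**Lemma A.1.**

(i) The numbers $q_l$, $\alpha_l$, $p_{l+1}$ and $s_{l+1}/s_l$ lie in $[c,C]$. For complex $|\rho|\le1$,
$$|R_l(\rho)-r_l\rho|\le(1-r_l)|\rho|^2.\tag{2}$$

(ii) In the sigmoidal case there is $\theta<1$ such that $vV'(v)/V(v)$ and $vP_l'(v)/P_l(v)$ lie in $[0,\theta]$. Hence $q_l=q_*+O(\theta^l)$. Moreover,
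$$V'(q_l)^2\,\frac{q_ls_l}{q_{l+1}s_{l+1}}\le\theta,\tag{3}$$
and, for $v$ in a fixed compact subset of $(0,\infty)$ and $t\in[0,2]$,
$$v\chi(v)\,t(1-Ct)\le S(v,t)\le v\chi(v)\,t(1-ct).\tag{4}$$

(iii) If $\chi_1>1$, then $s_l\ge c$ and $r_l\le1-c$. If $\chi_1\le1$ and the network is as in Thm. 3.3, then $r_l\ge\max(c,1-C/l)$. For ordered sigmoidal networks, $\prod_lr_l>0$.

*Proof.* (i) The bounds on $q_l$ are immediate. Those on $\alpha_l=\sum_ja_j(q_l)^2(p_l/q_l)^j$ and $p_{l+1}$ follow from $p_l\ge\sigma_b^2$, together with $\sigma_b>0$ or $a_0\ne0$. Concavity of $S(q_l,\cdot)$ on $[0,1]$ gives
$$\sigma_w^2\operatorname{Var}\phi(\sqrt{q_l}Z)/q_l\le s_{l+1}/s_l\le\chi(q_l).\tag{5}$$
Since $1-(1-\rho)s/q=(p+s\rho)/q$, the function $R_l$ is a power series with non-negative coefficients. It satisfies $R_l(0)=0$ and $R_l(1)=1$, which proves (2).

(ii) A convolution of even functions that are non-negative and non-increasing on $[0,\infty)$ has the same properties. So $\phi_l$, like $\phi$, is odd, non-decreasing, and concave on $[0,\infty)$. Both functions therefore satisfy $0\le y\phi'(y)\phi(y)\le\phi(y)^2$. It follows that $0\le vV'\le V-\sigma_b^2$, and likewise for $P_l$. We may take $\theta=1-\sigma_b^2/(\sigma_b^2+\sigma_w^2\|\phi\|_\infty^2)$. Oddness and (5) give $V'(q_l)\le s_{l+1}/s_l$. Multiplying this by $V'(q_l)\le\theta q_{l+1}/q_l$ gives (3).

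For $t\in[0,2]$ we have $jt-\binom j2t^2\le1-(1-t)^j\le jt$, and $1-(1-t)^3\le3t-t^2$. The coefficient $a_3(v)$ is a positive multiple of $\mathbb E[\phi'(\sqrt vZ)(Z^2-1)]$. This is strictly negative by Chebyshev's association inequality, and (4) follows.

(iii) Let $\chi_1>1$. Since $S(q_l,t)/(q_lt)\to\chi_1$ as $l\to\infty$ and $t\to0$, we have $s_{l+1}\ge s_l$ whenever $l$ is large and $s_l$ is small. With (i), this gives $s_l\ge c$. Some $j\ge2$ satisfies $a_j(q_l)^2\ge c$. For sigmoidal networks take $j=3$. For normalized networks, an affine $\phi$ would give $\chi_1<1$. The coefficient of $\rho^j$ in $R_l$ is then at least $c$, so $r_l\le1-c$.

Let $\chi_1\le1$. In both cases under consideration, $r_l\ge\sigma_w^2a_1^2s_l/(q_ls_{l+1})\ge c$. For sigmoidal networks, $1-r_l\le R_l''(1)/2\le Cs_l$. By (4), $s_{l+1}\le\chi_1(1+C\theta^l)s_l(1-cs_l)$. Hence $s_l\le C\chi_1^l$, and taking reciprocals gives $s_l\le C/l$. For ReLU, $\chi_1=1$ and
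$$r_l=\frac{s_l}{s_{l+1}}\Big(1-\frac{\arccos c^{(l)}}{\pi}\Big)\ge1-\frac Cl,$$
by (5) and the asymptotics quoted in Sec. 5. ∎

## B The joint recursion of the network and its centre

Fix inputs $\xi_1,\dots,\xi_4$. At layer $l$ put $X_0=m^{(l)}$ and $X_a=Y^{(l)}(\xi_a)$. Let $\mathcal F_l$ be generated by the parameters of the layers before $l$. Given $\mathcal F_l$, the nodes of $(X_0,\dots,X_4)$ are i.i.d. centred Gaussian vectors, with a covariance matrix $\Gamma$. We encode $\Gamma$ by $H_l=(x,\rho)\in\mathbb R^{15}$, where for distinct $a,b\ge1$,
$$x_0=\frac{\Gamma_{00}}p-1,\qquad x_a=\frac{\Gamma_{aa}-\Gamma_{00}-s}{\sqrt{qs}},$$
$$\rho_{0a}=\frac12-\frac{\Gamma_{00}+\Gamma_{aa}-2\Gamma_{0a}}{2s},\qquad\rho_{ab}=1-\frac{\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab}}{2s}.$$
The variables $z_0=X_0/\sqrt p$ and $z_a=(X_a-X_0)/\sqrt s$ have covariance $\Sigma=\Sigma(H_l)$, with entries
$$\Sigma_{00}=1+x_0,\quad\Sigma_{aa}=1-2\rho_{0a},\quad\Sigma_{ab}=\rho_{ab}-\rho_{0a}-\rho_{0b},\quad\Sigma_{0a}=\frac{\sqrt q\,x_a+2\sqrt s\,\rho_{0a}}{2\sqrt p}.$$
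Thus $H\mapsto\Sigma-I$ is linear, and it is bounded together with its inverse, uniformly in $l$. The only exception is the first layer of a normalized network with $\sigma_b=0$, where $p_1=0$. There we set $x_0=0$ and let $z_0$ be an independent standard Gaussian, so that $\Sigma_{0a}=0$.

The vector $H_1$ is a linear function, with bounded coefficients, of the numbers $\xi_a\cdot\xi_b/d-\mathbf 1_{a=b}$. For independent inputs from a standardized $\nu$ we therefore have
$$\langle H_1\rangle=0,\qquad\langle|H_1|^2\rangle\le C\epsilon.\tag{6}$$

We will use the following fact repeatedly.

> **(G)** For $H$ in a fixed complex ball around $0$, the Gaussian density with covariance $\Sigma(H)$ is holomorphic in $H$ and has modulus at most $Ce^{-|z|^2/4}$.

Put $\kappa=\sqrt{s'}/\sigma_w$ and define
$$f_0(z)=\frac{\phi_l(\sqrt pz_0)}{\sqrt\alpha},\qquad f_a(z)=\frac{\phi(\sqrt pz_0+\sqrt sz_a)-\phi_l(\sqrt pz_0)}{\kappa}.$$
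Since $\phi$ is Lipschitz, Lemma A.1(i) gives $|f_a(z)|\le C(1+|z_a|)$ for $0\le a\le4$. Let $\widehat\Sigma$ be the average of $ff^\top$ over the $N$ nodes, and let $\bar\Sigma=\mathbb E[\widehat\Sigma\mid\mathcal F_l]$. By (G), $\bar\Sigma$ is a bounded holomorphic function of $H_l$ near $0$, and it equals $I$ at $0$. For bounded $H_l$, Bernstein's inequality gives
$$\mathbb P\big(|\widehat\Sigma-\bar\Sigma|>t\mid\mathcal F_l\big)\le Ce^{-cNt^2},\qquad0\le t\le1.\tag{7}$$

**Lemma B.1 (One layer).** There are $\eta_0\in(0,\frac12)$, $\lambda<1$, a norm $\|\cdot\|$, and uniformly bounded holomorphic maps $F_l:(x,\rho)\mapsto(x',\rho')$ on the complex ball $|H|<\eta_0$, real on real points, such that
$$\|x'\|\le\lambda\|x\|,\qquad|\rho'_{ab}-R_l(\rho_{ab})|\le C\|x\|\quad(0\le a<b\le4).\tag{8}$$
If $|H_l|<\eta_0$ and $|\widehat\Sigma-\bar\Sigma|<\eta_0$, then
$$H_{l+1}=\Pi_l(\widehat\Sigma),\qquad F_l(H_l)=\Pi_l(\bar\Sigma).$$
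Here $\Pi_l$ has uniformly bounded first and second derivatives on a fixed ball around $I$ that contains both matrices.

*Proof.* Suppose first that $x=0$. Then $\Gamma_{ab}=p+s\rho_{ab}$ for $0\le a<b$. The variables $X_1,\dots,X_4$ and $\widetilde X=X_0+\sqrt sZ$ all have variance $q$, and $\mathbb E\,\phi_l(X_0)\phi(X_a)=\mathbb E\,\phi(\widetilde X)\phi(X_a)$. Before any normalization, the expected covariance of the next layer therefore has diagonal $(p',q',\dots,q')$ and off-diagonal entries
$$q'-S\big(q,(1-\rho_{ab})s/q\big)=p'+s'R_l(\rho_{ab}).\tag{9}$$

*Sigmoidal case.* For $a,b\ge1$, the next covariance is given by
$$\Sigma'_{00}=(\sigma_b^2+\sigma_w^2\alpha\widehat\Sigma_{00})/p',\qquad\Sigma'_{0a}=\sigma_w\sqrt{\alpha/p'}\,\widehat\Sigma_{0a},\qquad\Sigma'_{ab}=\widehat\Sigma_{ab}.$$
This defines an affine map $\Pi_l$ with bounded coefficients. Set $F_l=\Pi_l\circ\bar\Sigma$. By (9) and the identity theorem, $F_l(0,\rho)=(0,R_l(\rho))$, with $R_l$ acting entrywise. Cauchy's estimates then give the second bound in (8).

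We have $\Gamma_{00}=p(1+x_0)$ and $\Gamma_{aa}=q+px_0+\sqrt{qs}\,x_a$, and
$$x_0'=\frac{P_l(\Gamma_{00})}{p'}-1,\qquad x_a'=\frac{V(\Gamma_{aa})-P_l(\Gamma_{00})-s'}{\sqrt{q's'}} .$$
So $x_0'$ depends only on $x_0$, and $x_a'$ only on $(x_0,x_a)$. At the origin, Lemma A.1(ii) gives $|\partial x_0'/\partial x_0|\le\theta$ and $|\partial x_a'/\partial x_a|\le\sqrt\theta$. Cauchy's estimates bound $\partial x_a'/\partial x_0$ and all second derivatives. The first bound in (8) follows with $\|x\|=\max(A|x_0|,|x_1|,\dots,|x_4|)$, on taking $A$ large and then $\eta_0$ small.

*Normalized case.* The vector $\phi_l(m^{(l)})$ is almost surely nonzero. Indeed, if $p_l>0$ then $m^{(l)}$ has a density and $\phi_l$ is a nonzero analytic function, while if $p_1=0$ then $\phi_1(0)\neq0$. Hence $x=0$, unless the activation vector of some input $a$ vanished at the preceding layer. In that event $|x_a|\ge\sigma_w^2/q$. So $|H_l|<\eta_0$ forces $x=0$ when $\eta_0$ is small. Set $F_l(x,\rho)=(0,R_l(\rho))$, which satisfies (8).

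Here $\kappa^2=1-\alpha$. The root mean squares $n_0$ of $f_0$ and $n_a$ of $\phi(X_a)=\sqrt\alpha f_0+\kappa f_a$ satisfy
$$n_0^2=\widehat\Sigma_{00},\qquad n_a^2=\alpha\widehat\Sigma_{00}+2\sqrt\alpha\,\kappa\,\widehat\Sigma_{0a}+\kappa^2\widehat\Sigma_{aa}.$$
The matrix $(\Sigma'_{ab})_{a,b\ge1}$, which determines $\rho'$, is the node-averaged Gram matrix of the vectors
$$\frac1\kappa\Big(\frac{\phi(X_a)}{n_a}-\frac{\sqrt\alpha f_0}{n_0}\Big)=\frac{f_a}{n_a}-\frac{2\sqrt\alpha\,\widehat\Sigma_{0a}+\kappa(\widehat\Sigma_{aa}-\widehat\Sigma_{00})}{n_an_0(n_a+n_0)}\,\sqrt\alpha\,f_0.\tag{10}$$
The right side contains no negative power of $\kappa$. It therefore defines a map $\Pi_l$ with uniformly bounded derivatives near $I$. At $\bar\Sigma$ we have $n_0=n_a=1$, so (9) gives $\Pi_l(\bar\Sigma)=F_l(H_l)$. ∎

Write $F_{l\to k}=F_{k-1}\circ\dots\circ F_l$ and $(x^k,\rho^k)=F_{l\to k}(H)$.

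**Lemma B.2 (Stability at all depths).** There is $\eta_1>0$ such that every $F_{l\to k}$ maps the complex ball $|H|<\eta_1$ into the ball of radius $\eta_0/2$, and
$$\sup_{k\ge l}|F_{l\to k}(H)|+\sum_{k\ge l}\big(|x^k|+(1-r_k)|\rho^k|\big)\le C|H|.$$
If $\chi_1>1$, there is a fixed norm in which each $F_l$ reduces the length of its argument by a factor $1-c$.

*Proof.* As long as the orbit stays in the ball of radius $\eta_0$, (2) and (8) give $|x^k|\le C\lambda^{k-l}|x^l|$ and
$$|\rho_{ab}^{k+1}|\le|\rho_{ab}^k|-\tfrac12(1-r_k)|\rho_{ab}^k|+C\|x^k\|.$$
Summing gives the stated bound up to that time. For small $\eta_1$, induction then shows that the orbit never leaves the ball of radius $\eta_0/2$. If $\chi_1>1$, use $r_k\le1-c$ and the norm $A\|x\|+\max|\rho_{ab}|$ with $A$ large. ∎

## C A moment bound for arbitrary inputs

Lemma B.2 is local. The next lemma controls the contribution of trajectories that leave the ball.

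**Lemma C.1.** For admissible $(L,N)$ and all inputs, $\mathbb E|H_L|^4\le C$.

*Proof.* For $l\ge2$ the matrix $\Gamma$ is bounded. If $\chi_1>1$ then $s_l\ge c$, and the claim follows.

Let $\chi_1\le1$. Admissibility with small $c_0$ forces $N$ to be large. Since $\Sigma$ is positive semidefinite and $\Sigma_{00}\le C$, it suffices to bound the fourth moment of $D_L$, where $D_l=\Sigma_{11}$ at layer $l$. By Lemma A.1(i), $D_l\le C^l$ for $l\ge2$. As $L\le c_0N$, we may therefore discard any event of probability at most $CLe^{-cN}$.

We show that, outside such an event, there are constants $D_*\ge1$ and $l_1\ge2$ for which $\widehat D_l=\max(D_l,D_*)$ satisfies
$$D_{l+1}\le\widehat D_l\,e^{\Lambda_l+\omega_{l+1}}\qquad(l_1\le l<L),\tag{11}$$
with variables $\Lambda_l,\omega_{l+1}$ such that
$$\mathbb E\exp\Big(8\max_{k\le L}\Big|\sum_{l=l_1}^{k-1}(\Lambda_l+\omega_{l+1})\Big|\Big)\le C.\tag{12}$$
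This suffices. Iterating (11) from the last layer at which $\widehat D_l=D_*$, or from $l_1$ if there is none, bounds $\log(\widehat D_L/\widehat D_{l_1})$ by twice the maximum in (12).

*Normalized case.* Take $D_*=1$ and $\Lambda_l=0$, and suppose that no activation vector of the first input has vanished so far. For $s/q\le t\le2$ we have $S(q,t)\le tqs'/s$. This follows from concavity on $[0,1]$, and from $1-(1-t)^j\le t$ on $[1,2]$. Hence $R_l(\rho)\ge\min(\rho,0)$, and (9) gives $\bar\Sigma_{11}=1-2R_l(\rho_{01})\le\widehat D_l$.

By (10), $D_{l+1}/\widehat D_l$ is a function of the three averages
$$\widehat\Sigma_{00},\qquad\widehat\Sigma_{01}/\widehat D_l^{1/2},\qquad\widehat\Sigma_{11}/\widehat D_l,$$
whose summands are uniformly sub-exponential. At their conditional means, $n_0=n_1=1$ and the function is at most $1$. Because $\kappa^2\widehat D_l\le C$, it has bounded first and second derivatives on a fixed ball around these means.

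Discard the event that the averages leave this ball, which has conditional probability at most $Ce^{-cN}$. Let $\omega_{l+1}$ be the deviation of the function from its value at the means, set to zero on the discarded event. Then (11) holds. Moreover $\omega_{l+1}$ has conditional mean $O(1/N)$ and conditional tails $Ce^{-cNt^2}$. Doob's inequality for the exponential of its martingale part gives (12).

*Sigmoidal case: proof of (11).* Condition on $\mathcal F_l$. The variables $X_1$ and $\widetilde X=X_0+\sqrt sZ$ have variances $v=\Gamma_{11}$ and $\tilde v=\Gamma_{00}+s$, both in $[c,C]$. Let their correlation be $1-t$, and put $\Delta=\sqrt v-\sqrt{\tilde v}$ and $\bar\chi=\sqrt{\chi(v)\chi(\tilde v)}$. Then
$$s(D+1)=\Delta^2+2\sqrt{v\tilde v}\,t,\qquad s'\,\mathbb ED'=\sigma_w^2\mathbb E\big(\phi(X_1)-\phi(\widetilde X)\big)^2-S(\tilde v,s/\tilde v).$$
The Hermite expansion and Cauchy–Schwarz give
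$$\sigma_w^2\mathbb E\big(\phi(X_1)-\phi(\widetilde X)\big)^2\le\sigma_w^2\mathbb E\big(\phi(\sqrt vZ)-\phi(\sqrt{\tilde v}Z)\big)^2+2\sqrt{S(v,t)S(\tilde v,t)}.$$
Chebyshev's association inequality gives $\sigma_w^2\mathbb E[Z^2\phi'(\sqrt uZ)^2]<\chi(u)$ for every $u>0$. So the first term on the right is at most $(1-c)\bar\chi\Delta^2$, provided that $|v-\tilde v|$ is below a small constant. Apply (4) to all three occurrences of $S$, and use $|\chi(\tilde v)-\bar\chi|\le C|\Delta|$. This yields
$$s'\,\mathbb ED'\le\bar\chi\big(sD-c\Delta^2-ct^2+Cs|\Delta|+Cs^2\big)\le\bar\chi\,s\,(D-csD^2+Cs).$$
The last step uses Young's inequality and $(sD)^2\le C(\Delta^2+t^2)$.

By (4) and (5), $\chi(q)s/s'\le1+Cs$. Also $(1+Cs)(D-csD^2+Cs)\le\max(D,D_*)$ for a large constant $D_*$. Hence
$$\mathbb E[D_{l+1}\mid\mathcal F_l]\le\widehat D_le^{\Lambda_l},\qquad\Lambda_l=\log\big(\bar\chi/\chi(q_l)\big).$$
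Thus (11) holds with $\omega_{l+1}=(D_{l+1}-\mathbb E[D_{l+1}\mid\mathcal F_l])/(\widehat D_le^{\Lambda_l})$. Conditionally, this is an average of $N$ independent, centred, uniformly sub-exponential variables.

To justify the proviso on $|v-\tilde v|$, put $y_l=(\log(\Gamma_{11}/q_l),\log(\Gamma_{00}/p_l))$, which is bounded for $l\ge2$. By Lemma A.1(ii),
$$y_{l+1}=\Theta_l(y_l)+\beta_{l+1},\qquad|\Theta_l(y)|\le\theta|y|,\qquad\Theta_l(y)=B_ly+O(|y|^2).$$
Here $\Theta_l$ is the map $(V,P_l)$ in logarithmic coordinates, and $B_l$ is deterministic and diagonal, of norm at most $\theta$. By Hoeffding's inequality and Taylor's formula, $\beta_{l+1}$ has conditional tails $Ce^{-cNt^2}$ and conditional mean $O(1/N)$. Discard the event that some $|\beta_l|$ exceeds a small constant. Then $|y_l|$, and hence $|v-\tilde v|$, is small from a fixed layer $l_1$ onwards.

*Sigmoidal case: proof of (12).* We have $\Lambda_l=e_l\cdot y_l+O(|y_l|^2)$ with bounded deterministic vectors $e_l$. Define bounded vectors $w_l$ by $w_L=0$ and $w_l=e_l+B_lw_{l+1}$. Then
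$$\Lambda_l=w_l\cdot y_l-w_{l+1}\cdot y_{l+1}+w_{l+1}\cdot\beta_{l+1}+O(|y_l|^2).$$
The contraction gives $\sum_{l\ge2}|y_l|^2\le C(1+\sum|\beta_l|^2)$. The partial sums in (12) therefore equal
$$M_k+O\Big(1+L/N+\sum_{l\le L}|\beta_l|^2\Big),$$
where $M$ is the martingale part of $\sum(\omega_{l+1}+w_{l+1}\cdot\beta_{l+1})$. For each fixed $a$ and large $N$, the conditional expectations of $e^{a(M_{l+1}-M_l)}$ and $e^{a|\beta_{l+1}|^2}$ are at most $e^{C_a/N}$. Since $L\le N$, Doob's inequality and Cauchy–Schwarz give (12). ∎

## D Comparison with the mean-field flow

Call $\Psi$ a *test function of size $K$* if $|\Psi(H_L)|\le K(1+|H_L|^2)$ almost surely and if, on $|H|<\eta_0$, it extends to a holomorphic function bounded by $K$. We take $\eta_0$ small enough for (G) to hold on this ball.

**Proposition D.1.** Let $(L,N)$ be admissible and let $\Psi$ be a test function of size $K$. There is a linear form $\ell$, independent of the inputs, such that
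$$|\mathbb E\Psi(H_L)-\Psi(0)-\ell(H_1)|\le CK\big(|H_1|^2+\tau/N\big).\tag{13}$$
Moreover, for every $l_0\le L$,
$$|\mathbb E\Psi(H_L)-\Psi(0)|\le CK\Big(\tau/N+\big(\mathbb E\min(1,|H_{l_0}|)\big)^{1/2}\Big).\tag{14}$$

*Proof.* Choose constants $\eta\ll\eta_1$, then $\eta_2\ll\eta$, and then $c_0$. In the first three steps we condition on $\mathcal F_{l_0}$ and assume $|H_{l_0}|\le\eta_2$.

*Step 1: stopping.* Call a step *large* if $|\widehat\Sigma-\bar\Sigma|>\eta$. Let $T$ be the first layer $l>l_0$ that is reached by a large step or has $|H_l|>\eta$. Put $\zeta_{l+1}=H_{l+1}-F_l(H_l)$ if $l<T$ and the step is not large, and $\zeta_{l+1}=0$ otherwise. Define
$$\widetilde H_{l_0}=H_{l_0},\qquad\widetilde H_{l+1}=F_l(\widetilde H_l)+\zeta_{l+1}.$$
Then $\widetilde H_l=H_l$ for $l<T$, and Lemma B.2 gives $|\widetilde H_l|\le C\eta$ for all $l$. By Lemma B.1, (7) and Taylor's formula, $\zeta_{l+1}$ has conditional tails $Ce^{-cNt^2}$ and conditional mean $O(1/N)$.

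Let $u$ be holomorphic and bounded by $K$ on $|H|<\eta_1$, and put $\Delta_lu=u(\widetilde H_{l+1})-u(F_l(\widetilde H_l))$. Cauchy's estimates and Taylor's formula give
$$|\Delta_lu|\le CK|\zeta_{l+1}|,\qquad|\mathbb E[\Delta_lu\mid\mathcal F_l]|\le CK/N.\tag{15}$$

*Step 2: telescoping.* Let $u_l=\Psi\circ F_{l\to L}-\Psi(0)$. By Lemma B.2, $u_l$ is bounded by $CK\lambda_l$ on $|H|<\eta_1$, where $\lambda_l=1$ if $\chi_1\le1$ and $\lambda_l=e^{-c(L-l)}$ otherwise. We have $\sum_l\lambda_l\le C\tau$ and $u_{l+1}\circ F_l=u_l$. Summing (15) gives
$$|\mathbb E\Psi(\widetilde H_L)-\Psi(0)-u_{l_0}(H_{l_0})|\le CK\tau/N.\tag{16}$$

*Step 3: the exit probability.* We claim that
$$\mathbb P(T\le L)\le Ce^{-cN/\tau}.\tag{17}$$
By (7), a large step occurs with probability at most $CLe^{-cN}$, which satisfies this bound. If $\chi_1>1$, the contraction in Lemma B.2 shows that any other exit requires some $|\zeta_l|\ge c\eta$. This event satisfies the same bound.

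Let $\chi_1\le1$, and let $Q$ denote the sum of squares of the coordinates. With $(x^k,\rho^k)=F_{l\to k}(H)$, define
$$\mathcal E_l(H)=Q(\rho^L)+\sum_{k=l}^LQ(x^k)+\sum_{k=l}^{L-1}(1-r_k)Q(\rho^k).$$
This function is holomorphic, and $|\mathcal E_l(H)|\le C|H|^2$ by Lemma B.2. For real $H$ we have $\mathcal E_{l+1}(F_l(H))\le\mathcal E_l(H)$.

For real $H$ we also have $\mathcal E_l(H)\ge c|H|^2$. To see this, note that (2) and (8) give $|\rho^{k+1}-\rho^k|\le2(1-r_k)|\rho^k|+C|x^k|$. Therefore
$$|\rho^l|^2\le|\rho^L|^2+2\sum_{k=l}^{L-1}|\rho^k|\,|\rho^{k+1}-\rho^k|\le4\mathcal E_l+C|H|\,|x^l|.$$
Since $|x^l|^2\le\mathcal E_l$, we get $|H|^2\le5\mathcal E_l+C|H|\sqrt{\mathcal E_l}$, which proves the lower bound.

An exit without a large step thus implies
$$c\eta^2\le\mathcal E_T(\widetilde H_T)\le C\eta_2^2+\sum_{l_0\le l<T}\Delta_l\mathcal E_{l+1}.$$
By (15), the conditional means of the summands add up to at most $Cc_0$. So the martingale part must reach $c\eta^2/2$. Its increments are conditionally sub-Gaussian with variance proxy $C/N$, and the maximal Azuma inequality bounds this probability by $e^{-cN/L}$. This proves (17).

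*Step 4: conclusion.* By Lemma C.1 and Cauchy–Schwarz, any event $B$ contributes at most $CK\,\mathbb P(B)^{1/2}$ to $\mathbb E\Psi(H_L)$. Take $B$ to be the event that $|H_{l_0}|>\eta_2$ or $T\le L$. Then (16), (17) and $|u_{l_0}(H)|\le CK|H|$ give (14).

For (13), take $l_0=1$ and let $\ell$ be the differential of $u_1$ at $0$. If $|H_1|\le\eta_2$, argue in the same way, using $|u_1(H)-\ell(H)|\le CK|H|^2$. If $|H_1|>\eta_2$, each term on the left of (13) is at most $CK|H_1|^2$, by Lemma C.1. ∎

## E Proofs of the main results

From now on $\xi_1,\dots,\xi_4$ are independent samples from $\nu$, and $\langle\cdot\rangle$ averages over all of them. Lemma C.1 justifies each use of Fubini's theorem.

### E.1 Proof of Theorem 3.2

By (6) and (13), every test function of size $K$ satisfies
$$|\langle\mathbb E\Psi(H_L)\rangle-\Psi(0)|\le CK\delta.\tag{18}$$
Let $\mathbb E_H$ denote expectation over $z_0,\dots,z_4\in\mathbb R^n$ whose $n$ nodes are i.i.d. with covariance $\Sigma(H)$.

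(a) Put $\tilde h(m,u)=h(m,u)-\mathbb E_Zh(m,Z)$ and
$$\Psi(H)=\mathbb E_H\big[\tilde h(\sqrt{p_L}z_0,z_1)\,\tilde h(\sqrt{p_L}z_0,z_2)\big].$$
The quantity to be bounded is $\overline{\langle\tilde h(m,U)\rangle^2}=\langle\mathbb E\Psi(H_L)\rangle$. At $H=0$ the vectors $z_0,z_1,z_2$ are independent, so $\Psi(0)=0$. The growth bound on $h$ and (G) show that $\Psi$ has size $C$. Now apply (18).

(b) For a Borel set $B$, apply (18) to $\Psi(H)=\mathbb P_H(\sqrt{p_L}z_0\in B)$. This gives the total variation bound. Next,
$$\sigma_y^2/s_L=1-\langle\mathbb E\rho_{12}\rangle,\qquad\sigma_\mu^2=\langle\mathbb E\Gamma_{12}\rangle,\qquad\Gamma_{12}=p\Sigma_{00}+\sqrt{ps}\,(\Sigma_{01}+\Sigma_{02})+s\Sigma_{12}.$$
Both $\rho_{12}$ and $\Gamma_{12}$ are affine in $H_L$ with bounded coefficients. Apply (18) and use $p_L\ge c$.

(c) Use the function $\Psi$ from (a), with $h(m,u)$ the indicator that coordinate $j$ of $m+\sqrt{s_L}u$ is the largest. Then
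$$|h(m,u)-h(m,0)|\le\sum_{i\ne j}\mathbf 1\big\{|m_j-m_i|\le\sqrt{s_L}\,|u_j-u_i|\big\}.$$
Centred jointly Gaussian variables $A,B$ satisfy $\mathbb P(|A|\le|B|)\le C(\mathbb EB^2/\mathbb EA^2)^{1/2}$. To see this, we may assume that the square root is at most $\frac12$. Write $B=aA+B^\perp$ with $|a|\le\frac12$ and $B^\perp$ independent of $A$. The event then implies $|A|\le2|B^\perp|$, and the bound follows from the density of $A$.

Since $|\tilde h|\le1$ and $\Gamma_{00}\ge c$ almost surely, we obtain $|\Psi(H_L)|\le C\sqrt{s_L(1+\Sigma_{11})}$. By (G), the same estimate gives $|\Psi|\le C\sqrt{s_L}$ on the complex ball. So $\Psi$ has size $C\sqrt{s_L}$, and (18) applies. ∎

### E.2 Proof of Theorem 3.3

Let
$$J(H)=\Sigma_{13}-\Sigma_{14}-\Sigma_{23}+\Sigma_{24}=\rho_{13}-\rho_{14}-\rho_{23}+\rho_{24},$$
which is the covariance of $z_1-z_2$ and $z_3-z_4$. Given $\mathcal F_L$, the variables
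$$A_i=\operatorname{Var}_\nu U_i=\tfrac12\big\langle(U_i(\xi_1)-U_i(\xi_2))^2\big\rangle$$
are i.i.d. By Wick's formula their conditional variance is $\frac12\langle J(H_L)^2\rangle$. The quantity in the theorem is therefore
$$\overline{(A_1-A_2)^2}=\langle\mathbb EJ(H_L)^2\rangle,$$
and the upper bound follows from (18).

For $1\le a<b$, the coordinate $\rho'_{ab}$ of $F_l$ is a function of $(x_0,x_a,x_b,\rho_{ab})$, and this function is the same for all pairs. The terms linear in $x$ consequently cancel in $J$, which gives $J\circ DF_l(0)=r_lJ$. Put $\pi_l=r_l\cdots r_{L-1}$, with $\pi_L=1$. On the complex ball,
$$u_l:=(J\circ F_{l\to L})^2=\pi_l^2J^2+O(\lambda_l|H|^3).$$

Suppose $|H_1|\le\eta_2$, and use the stopped chain with $l_0=1$. On $\{T>l\}$, Taylor's formula to third order gives
$$\mathbb E[\Delta_lu_{l+1}\mid\mathcal F_l]=\pi_{l+1}^2\,\mathbb E[J(\zeta_{l+1})^2\mid\mathcal F_l]+O\Big(\frac{\lambda_l}N\big(|\widetilde H_l|+N^{-1/2}\big)\Big).$$
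We also have
$$J(\Pi_l(\widehat\Sigma))=\widehat\Sigma_{13}-\widehat\Sigma_{14}-\widehat\Sigma_{23}+\widehat\Sigma_{24}+O(|\widehat\Sigma-I|^2).$$
There is no remainder for sigmoidal networks, and for normalized ones the expansion follows from (10). Using (7) and (G), we obtain
$$N\,\mathbb E[J(\zeta_{l+1})^2\mid\mathcal F_l]=\operatorname{Var}_{H=0}\big[(f_1-f_2)(f_3-f_4)\big]+O\big(|\widetilde H_l|+N^{-1/2}\big).$$
At $H=0$ the two factors are i.i.d. and centred given $z_0$, and each has mean square $2$. By Jensen's inequality, the variance is at least $4$.

Applying (16) with $\Psi=Q$ and terminal layer $l$ gives $\mathbb E|\widetilde H_l|^2\le C(|H_1|^2+\tau/N)$. We sum over $l$ and remove the stopping by (17), using $J(H_L)^2\ge J(\widetilde H_L)^2-C\mathbf 1_{T\le L}$. The result is
$$\mathbb EJ(H_L)^2\ge u_1(H_1)+\frac4N\sum_{l=2}^L\pi_l^2-C\frac\tau N\Big(|H_1|+\sqrt{\tau/N}\Big).$$
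The sum is at least $c\tau$. Indeed $\pi_L=1$, and when $\chi_1\le1$, Lemma A.1(iii) gives $\pi_l\ge c$ for $l\ge L/2$.

By (6), the inputs satisfy $|H_1|\le\eta_2$ with probability at least $1-C\epsilon$. Since $u_1\ge0$, averaging over this event gives the lower bound $(c-C\sqrt\delta)\tau/N$. This proves the first claim for small $\delta_0$.

In the ordered sigmoidal case, $\pi_1\ge c$. We have $J(H_1)=(\xi_1-\xi_2)\cdot(\xi_3-\xi_4)/d$. For Gaussian data, $\langle J(H_1)^2\rangle=4/d$ and $\langle|H_1|^3\rangle\le Cd^{-3/2}$. The term $u_1(H_1)$ therefore contributes a further $c/d-Cd^{-3/2}$. Since $\epsilon=3/d\le\delta_0$, the second claim follows. ∎

### E.3 Proof of Theorem 4.1

By (14) and Jensen's inequality, (18) holds for any $\nu$ with $\delta$ replaced by
$$\delta'=\frac\tau N+\min_{l\le L}\big\langle\mathbb E\min(1,|H_l|)\big\rangle^{1/2}.$$
The proof of Thm. 3.2 used the data only through (18), so it suffices to show that $\delta'\to0$.

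For fixed $l$ and fixed inputs, the law of large numbers and induction on the layers show that $H_l$ converges in probability, as $N\to\infty$, to its infinite-width value $\bar H_l$. By dominated convergence, it remains to prove that $\bar H_l\to0$ for almost all inputs. Since $\nu$ has no atoms, we may assume $\xi_a\ne\pm\xi_b$ for $a\ne b$. Constants may now depend on the inputs.

Let $g(t)=S(q_*,t)/q_*$. Since $\chi_1\ge1$, the function $\phi$ is not affine. Hence $g$ is increasing and strictly concave on $[0,1]$, with $g'(0)=\chi_1$ and $g(1)<1$.

*Normalized case.* We have $x=0$ and $\rho_{0a}=0$ at all layers. Each $\rho_{ab}$ starts in $(-1,1)$ and evolves by the maps $R_l$. These maps have non-negative coefficients, so it suffices to treat a non-negative starting point. The sequences $(1-\rho_{ab})s_l/q_*$ and $s_l/q_*$ are then two orbits of $g$ in $(0,1]$, and we must show that their ratio tends to $1$.

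If $\chi_1>1$, both converge to the positive fixed point of $g$. If $\chi_1=1$, both decrease to $0$, and the ratio of consecutive terms tends to $1$. By monotonicity, the first orbit lies between the second and a fixed shift of the second. This proves the claim.

*Sigmoidal case.* At infinite width, $\Gamma_{00}=p_l$. Take any two of the variables $\widetilde X,X_1,\dots,X_4$, with variances $v_l,\tilde v_l$ and correlation $1-t_l$. Both variances evolve by $V$, so both equal $q_*+O(\theta^l)$. Also $t_1>0$, because the inputs are distinct, $\sigma_b>0$, and $\widetilde X$ contains independent noise. For $Z,Z'$ with correlation $1-t_l$,
$$\begin{aligned}\sqrt{v_{l+1}\tilde v_{l+1}}\;t_{l+1}={}&\Big[\sqrt{v_{l+1}\tilde v_{l+1}}-\sigma_b^2-\sigma_w^2\mathbb E\,\phi(\sqrt{v_l}Z)\phi(\sqrt{\tilde v_l}Z)\Big]\\&+\frac{\sigma_w^2}2\,\mathbb E\big(\phi(\sqrt{v_l}Z)-\phi(\sqrt{v_l}Z')\big)\big(\phi(\sqrt{\tilde v_l}Z)-\phi(\sqrt{\tilde v_l}Z')\big).\end{aligned}$$
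The bracket is non-negative by Cauchy–Schwarz, and it is $O(\theta^l)$. The second term is positive when $t_l>0$, because $\phi$ is non-decreasing and strictly increasing near $0$. It equals $S(q_*,t_l)+O(\theta^lt_l)$, because
$$\big|\partial_v\big(\phi(\sqrt vZ)-\phi(\sqrt vZ')\big)\big|\le C(1+|Z|+|Z'|)\,|Z-Z'|.$$
Since $g(t)\ge ct$, we conclude that $t_l>0$ for all $l$ and
$$(1-C\theta^l)\,g(t_l)\le t_{l+1}\le g(t_l)+C\theta^l.\tag{19}$$

Suppose $\chi_1>1$. The lower bound in (19) gives $\liminf t_l>0$. Only odd Hermite coefficients occur, so $g$ is increasing on $[0,2]$. Hence $\liminf t_l$ and $\limsup t_l$ are both positive fixed points of $g$. There is only one, because $g$ is strictly concave on $[0,1]$ and $g(t)\le tg(1)<t$ on $[1,2]$. So $t_l$ converges to it.

Suppose $\chi_1=1$. By (4) and (19), $\sum t_l^2<\infty$, so $t_l\to0$. We have $g(t)=t-Bt^2+o(t^2)$, where $B=\sigma_w^2\sum_j\binom j2a_j(q_*)^2/q_*>0$. For large $l$, the lower bound in (19) gives $1/t_{l+1}\le(1+C\theta^l)(1/t_l+C)$, and hence $t_l\ge c/l$. The errors in (19) are then $o(t_l^2)$. It follows that $1/t_{l+1}-1/t_l\to B$, so $t_l\sim1/(Bl)$.

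The sequence $s_l/q_l$ also satisfies (19). In both phases we therefore have $t_l\sim s_l/q_l$ and $s_l\ge c/l$. Finally $x_0=0$, $x_a=O(\theta^l/\sqrt{s_l})\to0$, and for $0\le a<b\le4$,
$$\rho_{ab}=1-\frac{(\sqrt{v_l}-\sqrt{\tilde v_l})^2+2\sqrt{v_l\tilde v_l}\,t_l}{2s_l}\longrightarrow0 .\qquad∎$$

### E.4 Proof of Proposition 5.1

Fix the weights. By homogeneity, $Y_i^{(L)}(\xi)=|\xi|\,Y_i^{(L)}(\xi/|\xi|)$, and the two factors are independent under $\nu$. Since $\langle|\xi|^3\rangle=(d+1)\langle|\xi|\rangle$, we obtain $\operatorname{Cov}_\nu(Y_i^{(L)},|\xi|^2)=\mu_i$. Cauchy–Schwarz and $\operatorname{Var}_\nu|\xi|^2=2d$ give $\mu_i^2\le2d\operatorname{Var}_\nu Y_i^{(L)}$. Averaging over the weights gives $\gamma\le2d$. ∎
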